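# λ_S Has No Exact Differentiable ODE Solver: A Lower Bound for Recursion-Free Programs with Integration, Optimization, and Root-Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language λ_S offers integration, optimization, and root-finding as higher-order functions with interval-valued derivatives. We show that no recursion-free combination of them is an exact, differentiable solver for $y''=q(t)y$, even if arbitrary smooth first-order primitives are added. A program that returns $y(1)$ for every smooth $q$ near $q_0$ must return the uninformative derivative $\bot$ at $q_0$.

This follows from an unconditional lower bound that does not depend on the language. Consider a finite formula built from $q$ and its derivatives, smooth functions, binary maxima, parametric integrals and maxima over compact intervals, and transversal roots. In every small $C^r$ ball of radius $\delta$ about $q_0$, the formula errs by at least $\delta^J$ somewhere, with $J$ independent of $\delta$. Transversality cannot be dropped: with three extra smooth primitives and degenerate roots, we construct a program whose values are exact.

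## 1 Introduction

Many learning objectives are defined through a differential equation, as in neural ODEs [4]. A basic example is $\ell(\theta)=S(q_\theta)$, where

$$S(q)\triangleq y(1),\qquad y''=q(t)\,y,\quad y(0)=1,\quad y'(0)=0 .$$

Sherman, Michel, and Carbin [16] equip λ_S with five primitives of type $(\mathbb R\to\mathbb R)\to\mathbb R$: `integral01`, `max01`, `argmax01`, `cutRoot`, and `firstRoot`. From these they obtain expectations, ray tracing, and Hausdorff distances as library code, with derivatives supplied by the language. The functional $S$ has the same type, and it is computable and analytic. Could it also be a library function?

We prove that it cannot. Liouville's theory of solvability by quadratures does not answer this question, because it concerns indefinite integrals. A program may integrate with respect to auxiliary variables, evaluate $q$ at points that depend on $q$, and apply nonsmooth operations between integrations.

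**Approach.** We restrict a program to a family of inputs with $3n$ parameters. On some cube of inverse-polynomial size, we approximate it to within $n^{-K}$ by an arithmetic formula. The essential point is that the depth of this formula, the exponent in its size, and the exponent in the size of the cube are all *independent of $K$*. For large $K$, an exact solver would therefore give a shallow formula that nearly reproduces the high-order Taylor coefficients of $S$.

Using the commutator construction of Ben-Or and Cleve [2], we find an iterated matrix product among those coefficients. The rank method of Limaye, Srinivasan, and Tavenas [12] then gives a contradiction.

**Contributions.**

1. A lower bound on the error of every finite formula for $S$ made of smooth functions, derivatives of $q$, integrals and maxima over compact intervals, binary maxima, and transversal roots (Theorem 1).
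2. A proof that every recursion-free λ_S program for $S$ has derivative $\bot$, whatever smooth first-order primitives it uses (Theorem 2). The evaluation conventions are in §3.1.
3. An approximation of all these formulas, on suitable cubes of inputs, by constant-depth arithmetic formulas (§4).
4. A program for the exact values of $S$, using three additional smooth primitives (§6). Thus the obstruction in Theorem 2 concerns differentiation.

## 2 An Introduction to Solving Equations in λ_S

Some equations have short solvers. For $y'=q(t)y$ with $y(0)=1$, the value $y(1)$ is

```
let growth q = exp (integral01 q)
```

Definite integration also reaches beyond quadratures. Bessel's equation of order zero is not solvable in Liouville's sense [15], yet its solution $J_0$ is

```
let j0 x = integral01 (λ s ⇒ cos (x * sin (pi * s)))
```

Since we allow any smooth function as a primitive, no single equation can witness our lower bound. The difficulty lies in the dependence on $q$.

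For $S$, the natural attempt is Picard iteration:

```
let step q y = λ t ⇒ 1 + t² * integral01 (λ s ⇒ (1 - s) * q (t*s) * y (t*s))
```

Starting from the constant $1$ and evaluating at $t=1$ produces the partial sums of

$$S(q)=1+\sum_{k\ge1}\int_{[0,1]^k}\Gamma_k(t)\prod_{i=1}^k q(t_i)\,dt,\qquad \Gamma_k(t)\triangleq\prod_{i=1}^k\max(t_{i+1}-t_i,0), \tag{1}$$

where $t_{k+1}=1$. After $k$ steps the error near $q=0$ is $O(\sup|q|^{k+1})$. So programs attain arbitrarily high finite order there. Theorem 1 shows that finite order is the limit.

## 3 Syntax, Semantics, and Main Results

Fix $q_0\in C^\infty(\mathbb R)$. Inputs have the form $q=q_0+w$ with $w\in C_c^\infty(0,1)$. They are topologized by the norms $\|w\|_r=\max_{j\le r}\sup|w^{(j)}|$.

### 3.1 Programs

We use the simply typed calculus of [16] with `max`, the five higher-order primitives, and `deriv` as its differentiation operator. A derivative at function type is read as `deriv` along the line $\theta\mapsto f+\theta\,df$. We also admit every function $\varphi$ that is $C^\infty$ on an open subset of some $\mathbb R^m$. This includes constants, arithmetic, division, and square roots.

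In a context with $q:\mathbb R\to\mathbb R$ and real variables $x$, the normal forms of real type are

$$e::=x_i\mid\varphi(e,\dots,e)\mid q(e)\mid\max(e,e)\mid \mathsf{op}(\lambda y.e)\mid\mathsf{deriv}(\lambda y.e)\,e,$$

where $\mathsf{op}$ is one of the five primitives.

We evaluate normal forms from the leaves upward by the interval rules of [16, §§4–5]. Each value or derivative is enclosed in a compact interval or in $\bot=\mathbb R$. We read the boundary cases as follows.

- Arithmetic in the chain rule is strict, so $0\cdot\bot=\bot$, as in [16]. A primitive $\varphi$ gives $\bot$ at all orders outside its domain. An integral is $\bot$ if its integrand is $\bot$ somewhere.
- `cutRoot` returns $[\sup\{y:g(y)>0\},\ \inf\{y:g(y)<0\}]$. Programs must respect its precondition that positive points lie to the left of negative points.
- `firstRoot` returns $[\sup\{y\in[0,1]:g>0\text{ on }[0,y]\},\ \inf\{y\in[0,1]:g(y)<0\}]$. Either root primitive gives $\bot$ if one of its two sets is empty.
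- `argmax01` returns the hull of the points whose enclosure is not strictly below that of another point.

Call $e$ *$j$-bounded* at $(q,x)$ if its derivative enclosures of orders $1,\dots,j$ are bounded there. By strictness, this does not depend on the directions of differentiation. We use two properties of the rules.

*Continuity.* Enclosures are upper semicontinuous in $(q,x)$. Indeed, a strict bound is certified by finitely many strict inequalities involving finitely many derivatives of $q$. In particular, $j$-boundedness is an open condition.

*Consistency* [16, §§4.5, 5.4]. Where $e$ is $j$-bounded, its enclosures of order below $j$ are single points. The enclosure of order $j$ contains the Clarke derivative of the one of order $j-1$.

### 3.2 Regular Germs

The lower bound applies to a class defined without intervals. A *germ at $x_0\in\mathbb R^p$* is a real function $G(q,x)$ defined near $(q_0,x_0)$.

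**Definition 3.1.** The *regular* germs are generated by four rules.

- **(R1)** Smooth functions $\varphi(x)$, the function $\max(x_1,x_2)$, and the evaluations $q^{(j)}(x_1)$ are regular.
- **(R2)** If $G_1,\dots,G_m$ are regular at $x_0$ and $H$ is regular at $(G_i(q_0,x_0))_i$, then $H(q,G_1,\dots,G_m)$ is regular at $x_0$.
- **(R3)** If $H(q,x,y)$ is regular at $(x_0,y)$ for every $y\in[0,1]$, then $\int_0^1H\,dy$ and $\max_{y\in[0,1]}H$ are regular at $x_0$.
- **(R4)** Let $H$ be regular at $(x_0,y_0)$, with $H(q_0,x_0,y_0)=0$. Suppose the root is *transversal*: for some $c>0$, we have $H(q,x,y)-H(q,x,y')\ge c(y'-y)$ for all nearby arguments with $y<y'$. Then the local solution $y(q,x)$ of $H=0$ is regular at $x_0$.

A germ is *smoothly regular* if it can be generated without either kind of maximum.

No assumption is made about ties in a maximum or about the set where an integrand has kinks.

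**Lemma 3.2.** A regular germ is Lipschitz in $(q,x)$ near its base point, for some norm $\|\cdot\|_r$. A smoothly regular germ is $C^1$ in $x$, and its partial derivatives are smoothly regular.

*Proof.* Both claims follow by induction. For the first, $q^{(j)}(x_1)$ is Lipschitz on a ball for $\|\cdot\|_{j+1}$. Composition preserves the property, (R3) needs only a finite cover of $[0,1]$, and (R4) divides the Lipschitz constant by $c$. For the second, use the chain rule, differentiation under the integral, and $\partial_{x_i}y=-\partial_{x_i}H/\partial_yH$, where $\partial_yH\le-c$. ∎

**Proposition 3.3.** If $e$ is 1-bounded at $(q_0,x_0)$, its value is a regular germ there. If $e$ is 2-bounded, its value is smoothly regular.

*Proof.* We induct on $e$ for $j=1,2$ together. By continuity and consistency, the value is real near the base point.

*Variables, $\varphi$, and $q$.* By strictness, all arguments are $j$-bounded and lie in the domain of the function applied. Use (R1) and (R2).

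*Binary maximum.* If one argument's enclosure lies strictly above the other's, the same holds nearby. The larger argument is then $j$-bounded and gives the value. Otherwise the second derivative is $\bot$, and the first derivative contains those of both arguments. So $j=1$ and both arguments are 1-bounded.

*Integration.* The integrand is $j$-bounded throughout $[0,1]$. Use (R3).

*Roots.* The rule is $-\partial_xg/\partial_yg$, evaluated at the value $y_0$. Hence $g$ is $j$-bounded there, and the enclosure of $\partial_yg$ omits $0$. By continuity and consistency, the Clarke derivative in $y$ stays in a compact interval omitting $0$ near the base point. Each nearby value is a limit of positive points from the left and of negative points from the right. It is therefore a transversal root, and (R4) applies.

*Optimization.* A bounded derivative for `argmax01` arises in two ways.

- The maximizer $y_0$ is interior, $g$ is 2-bounded there, and the enclosure of $\partial_y^2g$ omits $0$. Then $\partial_y^2g<0$, and the nearby maximizer is a transversal root of $\partial_yg$. It is smoothly regular by Lemma 3.2.
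- The maximizer is an endpoint, and the slope enclosure points strictly outward. Then the maximizer is locally constant.

The rule for `max01` composes $g$ with `argmax01`, so (R2) applies.

*Differentiation.* The argument is $j$-bounded, and the body is 2-bounded at its value. Use consistency, Lemma 3.2, and (R2). ∎

### 3.3 Main Results

**Theorem 1.** Let $q_0$ be smooth, let $G(q)$ be a regular germ with no real arguments, and let $r\in\mathbb N$. There is $J$ such that, for every sufficiently small $\delta>0$, some $w\in C_c^\infty(0,1)$ satisfies

$$\|w\|_r\le\delta\qquad\text{and}\qquad|G(q_0+w)-S(q_0+w)|\ge\delta^J .$$

**Theorem 2.** Let `solve` be a closed term of type $(\mathbb R\to\mathbb R)\to\mathbb R$ in the language of §3.1. Suppose its value is $S(q)$ for all $q$ near $q_0$. Then, for every smooth $w$,

$$\mathsf{deriv}\,\big(\lambda\theta.\ \mathsf{solve}\,(q_0+\theta w)\big)\,0=\bot .$$

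*Proof of Theorem 2 from Theorem 1.* Otherwise the normal form of $\mathsf{solve}(q+\theta w)$ is 1-bounded at $(q_0,0)$. By Proposition 3.3 its value is regular. Setting $\theta=0$ shows that $S$ is regular, which contradicts Theorem 1. ∎

Sections 4 and 5 prove Theorem 1. They use nothing from §3.1.

## 4 From Regular Germs to Shallow Polynomials

### 4.1 Preliminaries

**Inputs.** Fix $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $\int\beta=1$. For a large integer $n$, put $N=3n$ and $\beta_\ell(t)=n\beta(nt-\ell+1)$. For $a\in\mathbb R^N$ define

$$q_a\triangleq q_0+\sum_{\ell=1}^n\sum_{i=0}^2a_{\ell,i}\,\beta_\ell^{(i)},\qquad\text{so that}\qquad\|q_a-q_0\|_r=O_r(n^{r+3}|a|). \tag{2}$$

Vectors carry the maximum norm. Cubes and boxes are compact and axis-parallel, with nonempty interior. Write $A_n(C)=[-n^{-C},n^{-C}]^N$.

**Shallow polynomials.** Let $\mathcal F_n(0,D)$ be the affine functions. Let $\mathcal F_n(\Delta+1,D)$ consist of the linear combinations of at most $n$ products, each with at most $D$ factors from $\mathcal F_n(\Delta,D)$. Members of $\mathcal F_n(\Delta,D)$ have *level* $\Delta$ and degree at most $D^\Delta$.

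We will aim for accuracy $n^{-K}$. Levels, and exponents named $C$ or $C'$, must not depend on $K$. Degrees, the parameter $D$, and constants described as *bounded* or $O(1)$ may depend on $K$. No constant depends on $n$ or on a choice of cube.

For large $n$, after enlarging $D$, the following hold.

- A linear combination of $n^c$ polynomials of level $\Delta$ has level $\Delta+c$.
- A polynomial of bounded degree in boundedly many polynomials of level $\Delta$ has level $\Delta+1$.
- Substituting polynomials of level $\Delta'$ into one of level $\Delta$ gives level $\Delta+\Delta'+2$, since our affine functions have fewer than $n^2$ terms. An affine substitution preserves the level.
- The coefficients of a level-$\Delta$ polynomial with respect to one variable have level $\Delta+1$, by interpolation.

**Cost.** Let $B\subset\mathbb R^N$ be a cube and $Q\subset\mathbb R^p$ a box. A function $u$ on $B\times Q$ has *type $(C,D)$* if there are two lists, of *tests* and of *values*, such that:

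- each list has at most $n^C$ members, all in $\mathcal F_n(C,D)$;
- every value has modulus at most $n^D$ on $B\times Q$;
- on each set where the signs $(-,0,+)$ of all tests are prescribed, $u$ equals one of the values.

**Definition 4.1.** A sequence $G_n:A_n(C)\times Q\to\mathbb R$ has *cost at most $C$* if for every $K$ there is $D$ with the following property. For all large $n$, every cube $B\subset A_n(C)$ contains a cube $B'$ such that $\operatorname{side}B'\ge n^{-C}\operatorname{side}B$ and $G_n$ is within $n^{-K}$ of a function of type $(C,D)$ on $B'\times Q$.

The sequence is *moderate* if, for some $\lambda$, it is $n^\lambda$-Lipschitz for large $n$.

Cost bounds survive increasing $C$ and shrinking $Q$. They also pass to limits: if for every $K$ a sequence of cost at most $C$ is eventually within $n^{-K}$ of $G_n$, then $G_n$ has cost at most $C$.

**Classical tools.** We use three published results.

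- *Markov's inequality.* A polynomial $P$ of degree at most $d$ on an interval of length $s$ satisfies $\max|P'|\le2d^2\max|P|/s$.
- *The Remez inequality for convex bodies* [3]. If $\deg P\le d$ and $\max_{\mathcal K}|P|=1$ on a convex body $\mathcal K\subset\mathbb R^m$, then $\{|P|\le\tau\}$ occupies at most a fraction $4m\tau^{1/d}$ of $\mathcal K$.
- *Cylindrical projection* [5; 1, Chs. 5 and 11]. Given $M$ polynomials of degree at most $d$ in $(z,y)$, with $y$ scalar, there are $O_d(M^2)$ polynomials in $z$ of degree $O_d(1)$ with the following property. Over any connected semialgebraic set where their signs are constant, the cylinder splits into at most $2Md+1$ connected semialgebraic sets where the original signs are constant.

**Lemma 4.2.** For all $C,p$ there is $C'$ such that the following holds for every $d$ and all large $n$. Given at most $n^C$ polynomials of degree at most $d$ in $(a,x)$, every cube $B$ has a subcube $B'$ of relative side at least $n^{-C'}$ such that they take at most $n^{C'}$ sign vectors on $B'\times\mathbb R^p$. If $p=0$, they take only one.

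*Proof.* First let $p=0$. Let $\Pi$ be the product of the $M$ nonzero polynomials, and let $|\Pi|$ attain its maximum $\mu>0$ over $B$ at $a_*$. Markov's inequality gives $|\partial_i\Pi|\le2(Md)^2\mu/\operatorname{side}B$. Hence $|\Pi|\ge\mu/2$ on a subcube of relative side $1/(4NM^2d^2)$ containing $a_*$.

In general, apply cylindrical projection $p$ times. This leaves $O(n^{2^pC})$ polynomials in $a$ of bounded degree. Make their signs constant by the first case. Multiplying the $p$ bounds on the number of pieces gives the claim. ∎

### 4.2 First-Order Operations

**Lemma 4.3.**

(a) With $q=q_a$, the functions in (R1) have finite cost on any box inside their domain.

(b) Suppose $H_n$ is moderate and has cost at most $C$ on a box $Q'\subset\mathbb R^m$. Suppose $G_{n,1},\dots,G_{n,m}$ have cost at most $C$ on $Q$ and jointly map into $Q'$. Then the cost of $H_n(a,G_{n,1},\dots,G_{n,m})$ is bounded in terms of $C$ and $m$ alone.

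(c) If finitely many coordinate hyperplanes cut $Q$ into boxes on which the cost is finite, then the cost on $Q$ is finite.

*Proof.* (a) A binary maximum needs one test. For $q_a^{(j)}(x_1)$, cut the interval into $O(n^2)$ pieces of length at most $n^{-2}$. On each piece take a Taylor polynomial of degree $d-1$. Its coefficients are affine in $a$, so it has level $1$. By (2), its error is $O(n^{j+d+3}n^{-2d})$, which suffices for $d=K+j+4$. A smooth $\varphi$ is treated in the same way on a grid.

(b) Shrink the cube $m+1$ times to obtain approximants $u_1,\dots,u_m$ and $u_H$. Take the $u_i$ accurate enough to absorb the Lipschitz constant of $H_n$. Clamp them to $Q'$ by adding tests that compare their values with its endpoints.

Keep the tests of the $u_i$. For every tuple of their values $(V_1,\dots,V_m)$ and every test $T$ of $u_H$, add the test $T(a,V_1,\dots,V_m)$. The new values are the polynomials $V(a,V_1,\dots,V_m)$, with $V$ a value of $u_H$. These lists describe the composite of the approximants. Their levels and size exponents depend only on $C$ and $m$. The modulus bound holds because a polynomial of bounded degree that is $n^{O(1)}$ on a fixed box is $n^{O(1)}$ at all arguments of size $n^{O(1)}$.

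(c) Shrink once for each box and add the hyperplanes as tests. The modulus bound extends to $Q$ as in (b). ∎

### 4.3 A Short List of Approximate Roots

To integrate a piecewise polynomial, we must locate the zeros of its tests. A grid would need $n^K$ points. The next lemma needs only $n$ candidates, even when roots cluster.

**Lemma 4.4.** For all $d,K\ge1$ there is $D$ with the following property. For large $n$ there is a set $\mathcal R$ of at most $n$ polynomials in $c=(c_0,\dots,c_d)$, of degree at most $D$ and with coefficients of modulus at most $n^D$. Whenever $n^{-K}\le|c|\le n^K$, each root in $[0,1]$ of $P(y)=\sum c_iy^i$ is within $n^{-K}$ of $R(c)$ for some $R\in\mathcal R$.

*Proof.* Put $\nu=\lfloor n^{1/(8d)}\rfloor$, $\rho_t=\nu^{-t}$, and $m=9dK$, so that $\rho_m\le n^{-K}$. Fix $c$ and a root $y\in[0,1]$, and let $b_i=P^{(i)}(y)/i!$. Then $b_0=0$, and $\max_i|b_i|$ is within a constant factor of $|c|$.

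For $t\in\mathbb Z$, let $j(t)\in\{1,\dots,d\}$ maximize $|b_j|\rho_t^j$. Multiplying the defining inequalities at two scales shows that $j(t)$ is nonincreasing. Call $t$ *stable* if $j(t-2)=j(t+2)$. At most $4d$ integers are unstable.

We construct polynomials $R_0=0,R_1,\dots,R_m$ with $|R_t(c)-y|\le\rho_t$. If $t$ is unstable, set $R_{t+1}=R_t+i\rho_{t+1}$ for a suitable integer $|i|\le\nu$.

Suppose $t$ is stable, and write $j=j(t)$. Choose $s_j$ of the form $\pm(1+\nu^{-2})^i$, with $i\in\mathbb Z$, such that $|b_j/s_j-1|\le\nu^{-2}$. Use the same $s_j$ each time $j$ occurs. Set

$$R_{t+1}=R_t-\frac{P^{(j-1)}(R_t)}{j!\,s_j}.$$

Maximality at $t-2$ gives $|b_i|\rho_t^{i-j}\le\nu^{-2}|b_j|$ for $i>j$. Maximality at $t+2$, or $b_0=0$ when $j=1$, gives $|b_{j-1}|\le\nu^{-2}\rho_t|b_j|$. With $e=R_t(c)-y$, Taylor expansion now yields

$$P^{(j-1)}(y+e)/j!=b_j\big(e+O_d(\nu^{-2}\rho_t)\big).$$

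So the new error is $O_d(\nu^{-2}\rho_t)$, which is at most $\rho_{t+1}$ for large $n$.

Let $\mathcal R$ consist of all the resulting polynomials $R_m$. Each index $j$ that is used satisfies $\rho_m^d\max_i|b_i|\le|b_j|=O(n^K)$, so $s_j$ has $O(\nu^2\log n)$ possible values. Counting the kinds of step, the grid moves, and the $s_j$ gives

$$|\mathcal R|\le(d+1)^m(2\nu+1)^{4d}\,O(\nu^2\log n)^d=O(n^{3/4}\log^dn)\le n .$$

The degree and coefficient bounds hold because $m$ is bounded and every $1/|s_j|$ is $n^{O(1)}$. ∎

### 4.4 Integration

**Proposition 4.5.** Let $H_n$ be moderate and of cost at most $C$ on $Q\times[0,1]$, with $Q\subset\mathbb R^p$. Then the cost of $\int_0^1H_n\,dy$ is bounded in terms of $C$ and $p$ alone.

*Proof.* Fix $K$ and a cube. Pass to a subcube $B$ on which $u$, of type $(C,D)$, approximates $H_n$ to within $n^{-K-1}$. Write $z=(a,x)\in Z=B\times Q$. Discard the tests that vanish identically. Let $d$ bound the degrees, and let $n^\lambda$ bound the Lipschitz constant of $H_n$.

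*Step 1: Keep the tests from degenerating on any fiber.* Put $Y=n^{\lambda+K+2}$. Rescale each test so that its maximum modulus on $Z\times[0,2Y]$ is $1$. Let

$$\tau=\big(12(N+p+1)n^C\big)^{-d}.$$

By the Remez inequality, the sets $\{|T|\le\tau\}$ together cover at most a third of this body. So there is a point $(z_*,y_*)$ with $y_*\in[Y,2Y]$ at which every test has modulus above $\tau$. Define

$$\pi(z,y)=\Big(z+\frac y{y_*}(z_*-z),\ y\Big).$$

This map sends $Z\times[0,1]$ into itself and moves its points by $O(1/Y)$. Hence $\tilde u=u\circ\pi$ is within $2n^{-K-1}$ of $H_n$. Its tests $\tilde T=T\circ\pi$ and its values have level $C+3$.

Let $c_T(z)$ be the coefficient vector of $y\mapsto\tilde T(z,y)$, a polynomial of degree at most $d$. This polynomial has modulus at most $1$ on $[0,1]$. At $y_*$ it equals $T(z_*,y_*)$, whatever $z$ is. Thus, for every $z\in Z$,

$$\frac{\tau}{(d+1)(2Y)^d}\le|c_T(z)|\le O(1).$$

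*Step 2: Integrate between approximate roots.* Apply Lemma 4.4 with an exponent $K'$ large enough to cover these bounds, and put $\varepsilon=n^{-K'}$. Let $\mathcal E$ consist of $0$, $1$, and all polynomials $R(c_T(z))$. It has at most $n^{C+2}$ members. Each has level $C+5$ and is $n^{O(1)}$ on $Z$.

The new tests are $E-E'$ and $\tilde T\big(z,(E+E')/2\big)$, for all $E,E'\in\mathcal E$ and all $T$. Their signs determine representatives

$$0=E_0(z)<E_1(z)<\dots<E_s(z)=1$$

of the distinct values of $\mathcal E$ in $[0,1]$. They also determine the value $\tilde V_i$ that $\tilde u$ uses at the midpoint of the $i$th interval. Define

$$U(z)=\sum_{i=1}^s\int_{E_{i-1}(z)}^{E_i(z)}\tilde V_i(z,y)\,dy .$$

Every root in $[0,1]$ of a test $\tilde T(z,\cdot)$ is within $\varepsilon$ of some $E_i(z)$. Therefore $\tilde u=\tilde V_i$ on $(E_{i-1}+\varepsilon,E_i-\varepsilon)$, and

$$\Big|U-\int_0^1\tilde u\,dy\Big|\le4\varepsilon\,n^{C+2+D}\le n^{-K-1}$$

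for sufficiently large $K'$. So $U$ is within $n^{-K}$ of $\int_0^1H_n\,dy$.

For each sign vector, $U$ is a sum of at most $n^{C+2}$ polynomials of level $C+6$, each $n^{O(1)}$ on $Z$. The level and size exponent of the new list of tests also depend only on $C$.

*Step 3: Bound the number of values.* Apply Lemma 4.2 to the new tests. On the resulting subcube at most $n^{C'}$ sign vectors occur, with $C'$ depending only on $C$ and $p$. Keep one value for each. ∎

### 4.5 Optimization and Root-Finding

**Proposition 4.6.** If $G$ is regular at $x_0$, then $G(q_a,x)$ has finite cost on some box containing $x_0$ in its interior.

*Proof.* We induct on Definition 3.1. All the sequences involved are moderate, by Lemma 3.2 and (2). Lemma 4.3 handles (R1), and it handles (R2) once we shrink the box and increase $C$.

In (R3), compactness and Lemma 4.3(c) give $H$ finite cost on some $Q\times[0,1]$. Proposition 4.5 then handles the integral.

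For the other two operations, let $\chi_j(s)=\min(1,\max(0,n^js))$. For every $j$, this sequence is moderate and has cost at most $1$ on any fixed interval.

*Maxima.* Choose $M$ and $L\ge1$, independent of $n$, such that $|H|\le M$ and $H$ is $L$-Lipschitz in $y$. Put $\mu=\max_yH$ and

$$I(t)=\int_0^1\max(H-t,0)\,dy .$$

Then $I(t)=0$ for $t\ge\mu$. If $t\le\mu-\eta$ with $0<\eta\le1$, the integrand is at least $\eta/2$ on an interval of length $\eta/(2L)$. In that case $I(t)\ge\eta^2/(4L)$. Consequently

$$\mu=-M+\int_{-M}^M\chi_j(I(t))\,dt+O(n^{-j/2}).$$

*Roots.* Choose a fixed interval $[y_-,y_+]$ about $y_0$ on which $H$ has finite cost and satisfies the inequality in (R4). Near the base point,

$$y(q_a,x)=y_-+\int_{y_-}^{y_+}\chi_j(H)\,dy+O(n^{-j}).$$

By Lemma 4.3(b) and Proposition 4.5, both integral expressions have cost bounded independently of $j$. Cost bounds pass to limits, which completes the induction. ∎

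Taking $p=0$ and using Lemma 4.2 to fix the signs of all tests gives the statement we need.

**Corollary 4.7.** Let $G(q)$ be regular and let $r\in\mathbb N$. There are integers $C'\ge C\ge r+5$ with the following property. For every $K$ there is $D$ such that, for all large $n$, the function $G(q_a)$ is within $n^{-K}$ of a single polynomial in $\mathcal F_n(C,D)$ on some cube in $A_n(C)$ of side at least $n^{-C'}$.

## 5 Higher-Order Derivatives of the Solution Operator

### 5.1 A Polynomial Far from Every Shallow Polynomial

The polynomial and the rank argument in this subsection are due to Limaye, Srinivasan, and Tavenas [12]. We give a proof for our parameters and deduce a bound on coefficientwise approximation.

Fix $\Delta\ge1$. Choose $h\ge3$ so large that

$$k\triangleq2^h\ge(8\gamma)^{2^\Delta},\qquad\text{where }\gamma\triangleq3h\Delta+2 .$$

For a large integer $b$, put $n=2^{3bh}$. Define weights $\omega_1,\dots,\omega_k$ with partial sums $\sigma_i$, starting from $\sigma_0=0$. Take $\omega_i=b$ if $\sigma_{i-1}\le0$, and $\omega_i=-\lfloor\sqrt2\,b\rfloor$ otherwise. Then $|\sigma_i|\le2b$.

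*Block* $i$ consists of variables $\xi_{i,s}$ indexed by bit strings $s$ of length $|\omega_i|$. A monomial $\prod_{i=1}^k\xi_{i,s_i}$ determines two strings: the concatenation of the $s_i$ from positive blocks, and the concatenation of those from negative blocks. Let $P$ be the sum of the monomials for which one of these strings is a prefix of the other.

For a power series $f$ and $I\subset[k]$, let $f_I$ be the part of $f$ that has degree one in each block of $I$ and degree zero in the others.

**Proposition 5.1.** Fix $D$ and let $b$ be large. For every $f\in\mathcal F_n(\Delta,D)$ and $\kappa\in\mathbb R$, some coefficient of $f_{[k]}-\kappa P$ has modulus at least $|\kappa|n^{-k}$.

*Proof.* Arrange the coefficients of $f_I$ in a matrix $M_I(f)$. Its rows are indexed by the choices in positive blocks, and its columns by the choices in negative blocks. Put

$$\operatorname{rk}_I(f)=\operatorname{rank}M_I(f)\cdot2^{-\frac12\sum_{i\in I}|\omega_i|}.$$

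This quantity is subadditive. It is multiplicative for factors on disjoint sets of blocks, since their matrices combine by the Kronecker product. The shape of the matrix gives

$$\operatorname{rk}_I(f)\le2^{-\frac12|\sum_{i\in I}\omega_i|}\le1. \tag{3}$$

Set $m_0=2$ and $m_{j+1}=4\gamma m_j^2$. Then $4\gamma m_j=(8\gamma)^{2^j}$, so $m_\Delta\le k$. We claim that, for $j\le\Delta$,

$$f\in\mathcal F_n(j,D),\quad|I|\ge m_j\quad\Longrightarrow\quad\operatorname{rk}_I(f)\le(nD^k)^j\,2^{-\gamma b}.$$

For $j=0$ we have $f_I=0$. At level $j+1$, distribute $I$ among the factors of each product. This writes $f_I$ as a linear combination of at most $nD^k$ terms $\prod_t(g_t)_{I_t}$, where the $I_t$ partition $I$ and each $g_t$ has level $j$. If some $|I_t|\ge m_j$, the induction hypothesis and (3) bound that term.

Otherwise there are at least $4\gamma m_j$ nonempty parts, each smaller than $m_j$. If such a part has $\alpha$ positive and $\alpha'$ negative blocks, then

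$$|\alpha-\sqrt2\alpha'|=\frac{|\alpha^2-2\alpha'^2|}{\alpha+\sqrt2\alpha'}\ge\frac1{\sqrt2\,m_j}.$$

Its total weight therefore has modulus at least $b/(\sqrt2m_j)-k$, which exceeds $b/(2m_j)$ for large $b$. By (3), the term contributes at most $(2^{-b/(4m_j)})^{4\gamma m_j}=2^{-\gamma b}$. This proves the claim.

It follows that $\operatorname{rk}_{[k]}(f)\le D^{k\Delta}2^{-2b}<2^{-b}$. A matrix of full rank would give $2^{-|\sigma_k|/2}\ge2^{-b}$. So $M_{[k]}(f)$ does not have full rank.

Transpose if necessary so that rows correspond to the shorter strings. There are at most $2^{bk}\le n^k$ rows. Choose a vector $v$ with $v^{\mathsf T}M_{[k]}(f)=0$ and $|v|=|v_u|=1$ for some row $u$. In a column whose string extends $u$, the matrix $M_{[k]}(P)$ has a single nonzero entry, equal to $1$, in row $u$. The same column of $M_{[k]}(f-\kappa P)$ has inner product $\pm\kappa$ with $v$. One of its entries thus has modulus at least $|\kappa|n^{-k}$. ∎

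### 5.2 Embedding the Polynomial in the Equation

Corollary 4.7 gives no control over the location of the cube. We must therefore find $P$ in the Taylor series of $S$ at every nearby input.

**Proposition 5.2.** There is $\kappa_0>0$ such that the following holds for large $b$. Whenever $\|q_{a_*}-q_0\|_1\le1$, there is a linear map $\Lambda$ with $|\Lambda\xi|=O(|\xi|)$, uniformly in $a_*$ and $b$, such that

$$F(\xi)\triangleq S(q_{a_*+\Lambda\xi})\qquad\text{satisfies}\qquad F_{[k]}=\kappa P,\quad|\kappa|\ge\kappa_0 .$$

*Proof.* *Step 1: A matrix product.* Read the strings $s_1,\dots,s_k$ in order. Reject as soon as the positive and negative concatenations disagree. Otherwise retain the unmatched suffix, which has length $|\sigma_i|\le2b$.

Two consecutive suffixes determine the string read between them. Hence $P$ is the sum of the entries of the row vector $X_1\cdots X_k$, where $X_i$ has dimensions at most $2^{2b}$ and each entry is zero or a variable of block $i$.

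*Step 2: A product of $2\times2$ matrices.* Work modulo all products of two variables from the same block, including squares. This does not affect $F_{[k]}$. Let

$$Z_+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad Z_-=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad Z_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Let $\mathcal Z$ be the set of their multiples by scalars in $[-1,1]$. Since $[Z_+,Z_-]=Z_0$ and $[Z_0,Z_\pm]=\pm2Z_\pm$, every member of $\mathcal Z$ is a bracket of two members.

A *word* is a product of factors $\mathbf 1+\xi Z$, with $\xi$ a variable and $Z\in\mathcal Z$. Suppose $f=f_I$, $f'=f'_I$, and $g=g_{I'}$, where $I,I'$ are disjoint and nonempty. Then $f^2=ff'=g^2=0$, and expansion gives

$$(\mathbf1+fZ)(\mathbf1+f'Z)=\mathbf1+(f+f')Z,$$

$$(\mathbf1+fZ)(\mathbf1+gZ')(\mathbf1-fZ)(\mathbf1-gZ')=\mathbf1+fg\,[Z,Z'].$$

As in [2], these identities simulate a formula by a word. An entry $f$ of a product of $2^j$ consecutive $X_i$ is a sum of at most $2^{2b}$ products of entries from the two halves. By induction, $\mathbf1+fZ$ is a word of length at most $2^{(2b+2)j}$ for each $Z\in\mathcal Z$.

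Hence $\mathbf1+PZ$ is a word of length at most $2^{2b+(2b+2)h}\le n$. After padding with trivial factors, write it as

$$\mathbf1+PZ=(\mathbf1+\xi^{(n)}Z^{(n)})\cdots(\mathbf1+\xi^{(1)}Z^{(1)}). \tag{4}$$

*Step 3: One factor in each time interval.* Put $q=q_{a_*}$. Let $\Phi'=(Z_++qZ_-)\Phi$ with $\Phi(0)=\mathbf1$, so that $S(q)=\Phi(1)_{11}$. For $\Theta=\Phi^{-1}Z_-\Phi$, differentiation gives

$$\Theta'=-\Phi^{-1}Z_0\Phi,\qquad\Theta''=\Phi^{-1}(-2Z_++2qZ_-)\Phi .$$

On $[0,1]$, the functions $q,q',\Phi,\Phi^{-1}$ are bounded uniformly in $a_*$. So $\Theta,\Theta',\Theta''$ form a basis of the traceless matrices with uniformly bounded dual basis, and $\Theta'''$ is uniformly bounded. Integration by parts gives

$$\int\beta_\ell^{(i)}\Theta\,dt=(-1)^i\Theta^{(i)}(\ell/n)+O(1/n),\qquad i=0,1,2 .$$

For large $n$ we can therefore choose $\lambda_{\ell,i}=O(1)$ with

$$\sum_{i=0}^2\lambda_{\ell,i}\int\beta_\ell^{(i)}\Theta\,dt=Z^{(\ell)}.$$

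Set $(\Lambda\xi)_{\ell,i}=\lambda_{\ell,i}\,\xi^{(\ell)}$, and let $w=q_{a_*+\Lambda\xi}-q$.

The fundamental matrix for $q+w$ is $\Phi W$, where $W'=w\Theta W$ and $W(0)=\mathbf1$. The propagator of this equation across the $\ell$th interval is an entire function of $\xi^{(\ell)}$ that begins $\mathbf1+\xi^{(\ell)}Z^{(\ell)}$. Its higher terms vanish in our quotient. By (4), $W(1)=\mathbf1+PZ$ there, and so

$$F_{[k]}=(\Phi(1)Z)_{11}\,P .$$

The choices $Z=Z_0$ and $Z=Z_-$ give $\kappa=\Phi(1)_{11}$ and $\kappa=\Phi(1)_{12}$. Since $\Phi(1)$ is uniformly bounded and has determinant $1$, one of these is bounded away from zero. ∎

### 5.3 Proof of Theorem 1

We choose the constants in the following order.

1. Take $C,C'$ from Corollary 4.7.
2. Set $\Delta=C$, and choose $h,k$ as in §5.1.
3. Set $K=(C'+2)k+1$, and take the corresponding $D$.
4. Let $b$ be large, with $n=2^{3bh}$.

By (2), every $a\in A_n(C)$ satisfies $\|q_a-q_0\|_r\le1/n$ and $\|q_a-q_0\|_1\le1$. Suppose, for a contradiction, that

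$$|G(q_a)-S(q_a)|\le n^{-K}\qquad\text{for all }a\in A_n(C). \tag{5}$$

Let $u$ be the polynomial from Corollary 4.7, and let $a_*$ be the center of its cube. Take $\Lambda$ and $F$ from Proposition 5.2. The polynomial $f(\xi)=u(a_*+\Lambda\xi)$ belongs to $\mathcal F_n(\Delta,D)$.

Put $\eta=n^{-C'-1}$. For real $|\xi|\le\eta$, the point $a_*+\Lambda\xi$ lies in the cube, so $|f-F|\le2n^{-K}$.

Choose one variable from each block and set all others to zero. The resulting restriction of $F$ is entire in $k$ variables. It is $O(1)$ on the complex polydisc of radius $n^{-3}$, because the coefficient of the equation is uniformly bounded on $[0,1]$ for such arguments. By Cauchy's estimates, its Taylor polynomial of degree $K$ has error $O((\eta n^3)^{K+1})=O(n^{-K})$ on $[-\eta,\eta]^k$.

The difference between this Taylor polynomial and the restriction of $f$ has bounded degree and is $O(n^{-K})$ on $[-\eta,\eta]^k$. Rescale and use the equivalence of norms on polynomials of bounded degree in $k$ variables. The coefficient of the product of the $k$ variables in that difference is

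$$O(n^{-K}\eta^{-k})=O(n^{-k-1}).$$

This estimate is uniform over the chosen variables. So every coefficient of $f_{[k]}-\kappa P$ is $O(n^{-k-1})$, contradicting Proposition 5.1.

Thus (5) fails for every large $b$. Given a small $\delta$, take the least $n=2^{3bh}$ with $n\ge1/\delta$. Then $n\le2^{3h}/\delta\le\delta^{-2}$. An $a$ violating (5) gives $w=q_a-q_0$ with $\|w\|_r\le\delta$ and error at least $\delta^{2K}$. So $J=2K$ works. ∎

## 6 A Solver with Exact Values

We now show that degenerate roots change the answer at the level of values.

**Proposition 6.1.** There are three functions in $C^\infty(\mathbb R^3)$ such that, with these as additional primitives, a recursion-free λ_S term has value $S(q)$ for every smooth $q$.

*Proof.* Let $\psi:\mathbb R^2\to\mathbb R$ be locally bounded, with lower and upper semicontinuous envelopes $\psi_-\le\psi_+$. The sets $\{y<\psi_-(x)\}$ and $\{y>\psi_+(x)\}$ are open and disjoint. Every open set is the positivity set of a nonnegative smooth function. So some smooth $g$ is positive exactly on the first set and negative exactly on the second.

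Then $\mathsf{cutRoot}(\lambda y.\,g(x,y))$ has value $[\psi_-(x),\psi_+(x)]$. This enclosure is locally bounded, and it is exact wherever $\psi$ is continuous. We apply the construction to three functions.

For $k\ge1$, let $I_k=(2^{-k},2^{1-k})$. Use a Hilbert curve to choose a continuous map $(t,\epsilon):I_k\to[0,1]^k\times[-1,1]^k$ that takes uniform measure to uniform measure. For $x\in I_k$ and $s\in((i-1)/k,i/k)$, define

$$\mathsf{node}(x,s)=t_i(x),\qquad\mathsf{weight}(x,s)=\epsilon_i(x),$$

$$\mathsf{term}(x,m)=\frac{(6k)^k}{k!}\,\Gamma_k(t(x))\,\epsilon_1(x)\cdots\epsilon_k(x)\,m^k .$$

Extend all three by zero. The inequality of arithmetic and geometric means gives $\Gamma_k\le k^{-k}$, so $|\mathsf{term}(x,m)|\le e^{6|m|}$. All three functions are therefore locally bounded. The program is

```
let solve q = 1 + integral01 (λ x ⇒
  term x (integral01 (λ s ⇒ weight x s * q (node x s))))
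```

For $x\in I_k$, the inner integrand is bounded and is exact except at finitely many points. Its integral is thus exactly $\frac1k\sum_i\epsilon_iq(t_i)$. The outer integrand is bounded and is exact off a closed countable set, so the outer integral is also exact.

For uniform $\epsilon\in[-1,1]^k$, the multinomial theorem gives

$$\mathbb E\Big[\epsilon_1\cdots\epsilon_k\Big(\sum_i\epsilon_iz_i\Big)^k\Big]=\frac{k!}{3^k}\,z_1\cdots z_k .$$

Since $I_k$ has length $2^{-k}$, its contribution is the $k$th summand of (1). ∎

By Theorem 2, this program has derivative $\bot$ at every smooth input. So does every other program of §3.1 with the same values.

## 7 Discussion

### 7.1 Other Operators

Theorem 2 transfers to any operator from which $S$ can be programmed. Three examples are:

- a solver for planar ODEs, applied to the field $(y,v)\mapsto(v,q(t)y)$;
- a fixed-point operator on functions, applied to `step q` from §2;
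- a solver for $u(t)=g(t)+\int_0^1\mathcal L(t,s)u(s)\,ds$, applied to $g=1$ and $\mathcal L(t,s)=\max(t-s,0)\,q(s)$.

A term of §3.1 that is exact on these instances cannot give a bounded derivative of the resulting $y(1)$ with respect to $q$. The third example has the form of the rendering equation [9], which accounts for arbitrarily many reflections of light.

### 7.2 Scope of the Bound

A better rule for ties in `max01` would not remove the obstruction, since (R3) already admits the maximum of any regular integrand. A loop with a fixed number of iterations does not help either, since it unrolls into a finite term.

The bound does not cover general recursion or arbitrary additional Lipschitz primitives. We have not optimized the exponent $J$. Proposition 6.1 uses added primitives and makes no claim about values definable from the original constants alone.

## 8 Related Work

Table 1 compares our result with the closest obstructions to solving differential equations or composing noncommuting transitions.

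**Table 1.** Features of the computational models covered by each obstruction.

| | Parametric definite integrals | Nonsmooth operations | Unconditional |
|---|---|---|---|
| Liouville theory [15] | no | no | yes |
| Lie-algebraic depth bounds [8] | no | no | yes |
| Threshold-circuit bounds [13] | no | yes | no |
| **Theorem 1** | yes | yes | yes |

Liouville and Ritt [15] exclude solutions by finitely many indefinite integrations and elementary operations. Their results apply to individual equations. Ours concerns a formula that is uniform in $q$, and it allows a much larger set of operations. To our knowledge, it is the first such result for nested parametric integrals, even with all primitives smooth.

Heo et al. [8] show that a fixed stack of state-space layers with commuting generators has a solvable Lie algebra, and they construct approximations whose order grows with depth. Their argument concerns causal cascades. Regular germs can combine values of the input from arbitrary times and have no such structure.

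Merrill, Petty, and Sabharwal [13] obtain limits on state tracking assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. In computable analysis, Friedman [7] relates maximization and integration to $\mathsf{NP}$ and $\#\mathsf P$, while Kawamura [10] proves $\mathsf{PSPACE}$-hardness for Lipschitz ODEs. Separating the operators by these classifications requires unproved separations of complexity classes. Our reduction leads to arithmetic formulas, where the necessary lower bound is known.

Di Gianantonio, Edalat, and Gutin [6] program Picard's method in Dual PCF, a differentiable language with integration, suprema, and recursion. Theorem 2 shows that the finite operators of λ_S cannot replace that use of recursion.

The algebraic tools in §5 are established ones. The rank method is from [12], building on Nisan and Wigderson [14], and the commutator simulation adapts [2]. Approximating smooth objects by semialgebraic ones of controlled complexity follows Yomdin's approach [18]. The steps contributed here are the reduction in §4, whose exponents are independent of accuracy, and the embedding at an arbitrary base point in §5.2.

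The contrast between Theorem 1 and Proposition 6.1 parallels Hilbert's thirteenth problem. Continuous superpositions are universal [11], whereas smooth superpositions face obstructions [17].

## 9 Conclusion

Finite formulas made of smooth functions, compact integration and maximization, and transversal root-finding can match the solution operator of $y''=qy$ only to finite order. Degenerate roots of suitable smooth functions recover its exact values, but λ_S then reports no information about the derivative. An exact differentiable ODE solver therefore requires more than new library code or new smooth first-order primitives.
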